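\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Proba}[1]{\mathrm{Pr}\left(#1\right)}

\begin{document}
\begin{frontmatter}

\title{Worst-Case Capacity Requirements of LRU Similarity Caches under Independent Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A similarity cache can answer all the requests on a topic with one stored item. Suppose that requests are independent and that $k$ topics account for all but a fraction $\eps\le 1/10$ of them. We ask how large a capacity $C\ge 2k$ the policies SIM-LRU and RND-LRU need for a steady-state miss rate of order $\eps$. In exact caching, $C=2k$ is enough. We show that in similarity caching a capacity of order $k/(\eps\ln(1/\eps))$ is always sufficient and, for $k\ge4$, necessary in the worst case. For any dissimilarity and any acceptance probability that does not increase with it, the miss rate is $O(\eps+k/(C\ln(1/\eps)))$. When $k\ge 2\ln(1/\eps)$, this order is attained by RND-LRU on the real line. For fixed $k\ge2$ and $C$, the worst-case miss rate is of order $\eps^{1/k}$ as $\eps\to0$. For Zipf topics with exponent $\alpha>1$, the worst-case miss rate of SIM-LRU is of order $(C\ln C)^{-(\alpha-1)/\alpha}$, whereas FIFO eviction guarantees $O(C^{-(\alpha-1)})$. The main tool is an inequality on the characteristic time, suggested by the RND-TTL approximation, that we prove for the actual cache.
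\end{abstract}

\end{frontmatter}

\section{Introduction}

In image retrieval~\cite{falchi}, contextual advertising~\cite{pandey} and language model serving~\cite{biton}, the answer to one query is often acceptable for a nearby query. A similarity cache exploits this by replying with the closest item it holds. The intended gain is in memory: a group of interchangeable queries, which we call a \emph{topic}, should cost one slot however many queries it contains.

SIM-LRU and its randomized version RND-LRU~\cite{pandey} adapt the least recently used (LRU) policy to this setting. Ben Mazziane, Alouf, Neglia and Menasche~\cite{banm22,banm} estimate their hit rate under the Independent Reference Model (IRM) through a fixed point system, the RND-TTL approximation. In their experiments both policies stay below a static allocation, and the characteristic time of SIM-LRU, i.e., the time an unused item survives in the cache, exceeds that of LRU. These observations raise two related questions. How long a characteristic time does similarity \emph{guarantee}? And if $k$ static items, one per topic, miss at rate $\eps$, how many slots do the two policies need to do about as well?

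For exact caching the second question has a classical answer: with $2k$ slots, LRU misses at rate at most $2\eps$~\cite{fw,st}. Under IRM, LRU is also never worse than FIFO~\cite{vdbg}. For similarity caching, Chierichetti, Kumar and Vassilvitskii~\cite{ckv} consider adversarial requests and show that an online policy needs extra capacity or a larger threshold to be competitive. Neglia, Garetto and Leonardi~\cite{ngl} design other policies with optimality properties under IRM; their guarantee for an LRU variant is local optimality under the characteristic time and exponentialization approximations. Recent experiments disagree on whether LRU or FIFO is the better eviction rule~\cite{sun,kulkarni}. We know of no earlier tight bound on the steady-state miss rate of SIM-LRU or RND-LRU in terms of a static benchmark.

The classical argument fails because the requests for one topic can refresh many different keys. A popular topic can then keep most of the cache filled with redundant items. What limits this effect is that independent requests cannot be spread perfectly evenly over the keys. We show that this unevenness is worth a logarithmic factor and, in the worst case, no more.

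All our results are for steady states under IRM, and none relies on a TTL approximation. With $C\ge2k$ the capacity and $\eps\le1/10$, they are as follows:
\begin{itemize}
\item We prove a lower bound on the characteristic time of RND-LRU that holds for any dissimilarity.
\item We deduce that the miss rate is at most $\eps+4B$, where $B=k/(C\ln(1/\eps))$, for any nonincreasing acceptance probability. For $B\ge\eps$, we show that the worst case is $B(\eps/B)^{\Theta(1/k)}$ up to absolute constants. For $k\ge4$, the capacity that guarantees a miss rate $O(\eps)$ is therefore of order $k/(\eps\ln(1/\eps))$.
\item We find the exact exponent $1/k$ as $\eps\to0$ with $k$ and $C$ fixed. For large $k$, large $C/k$ and small $\eps$, we locate the leading constant within a factor close to $\e$.
\item When the refusal probability is linear in a metric, we obtain the bound $O(\eps+B)$ against the optimal static allocation itself. It is tight on the line for $k\ge2\ln(1/\eps)$.
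\item For Zipf topics with exponent $\alpha>1$, we show that the worst-case decay exponent of the miss rate of SIM-LRU is $(\alpha-1)/\alpha$, instead of $\alpha-1$ for exact caching.
\end{itemize}

Section~\ref{s:background} sets up the model. Section~\ref{s:time} bounds the characteristic time and the miss rate, and Sec.~\ref{s:worst} gives matching instances. Section~\ref{s:bench} compares the policies with other benchmarks, and Sec.~\ref{s:conclusion} concludes. The longer proofs are in the appendices.

\begin{table}[t]
\caption{Table of notation}\centering
\begin{tabular}{|l|l|}
\hline
$\mathcal I$, $\lambda_n$ & catalog, request rate of item $n$\\
$C$, $S$ & capacity, set of cached items (keys)\\
$\dis$, $q$ & dissimilarity, acceptance function\\
$M$, $H=1-M$ & miss rate, hit rate\\
\hline
$A_1,\dots,A_k$ & topics\\
$p_i$ & request rate of topic $A_i$\\
$\eps$ & bound on the residual \eqref{e:residual}\\
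$L$, $B$ & $\ln(1/\eps)$, $k/(CL)$\\
$M^*(k,C,\eps)$ & worst-case miss rate\\
\hline
$T$ & mean duration of a sweep\\
$W$ & Lambert function, $W(y)\e^{W(y)}=y$\\
\hline
\end{tabular}
\end{table}

\section{Background, Notation and Assumptions}\label{s:background}

\subsection{Similarity Caching}

The catalog $\mathcal I$ is finite. It carries a dissimilarity with $\dis(n,n)=0$ and $\dis(m,n)>0$ for $m\ne n$. We use the triangle inequality only where we say so. The cache is a list of at most $C$ items, called \emph{keys}, and is initially empty.

\textbf{RND-LRU.} A request for $n$ comes with an independent mark $u$, uniform on $(0,1)$. Let $\hat n$ be the key closest to $n$. If $u\le q(\dis(\hat n,n))$, the request is a hit and $\hat n$ is \emph{refreshed}, that is, moved to the top of the list. Otherwise, or if the cache is empty, the request is a miss. Then $n$ is inserted at the top and, if the cache was full, the bottom key is evicted. A key is \emph{used} when it is inserted or refreshed.

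\textbf{SIM-LRU.} This is the case where $q(x)=1$ for $x\le d$ and $q(x)=0$ for $x>d$. The keys of SIM-LRU are pairwise more than $d$ apart.

\textbf{Linear refusal.} This is the case where $\dis$ is a metric and $q(x)=\max(0,1-x/d)$. A miss probability proportional to the approximation cost is also considered in~\cite{ngl}.

\subsection{The RND-TTL Approximation}\label{ss:ttl}

This subsection motivates our approach and is not used in the proofs. Let the total request rate be $1$. The approximation of~\cite{banm} assigns to each item an occupancy $o_n$, an insertion rate $\lambda^i_n$ and a refresh rate $\lambda^r_n$. Together with the characteristic time $t_C$ and the estimated hit rate $\hat H$, they satisfy
\begin{gather*}
\lambda^i_n(1-o_n)=\frac{o_n\lambda^r_n}{\e^{\lambda^r_nt_C}-1},\qquad \sum_n o_n=C,\\
\sum_n o_n\lambda^r_n=\hat H,\qquad \sum_n\lambda^i_n(1-o_n)=1-\hat H .
\end{gather*}
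Sum the first equation over $n$ and apply Jensen's inequality to the convex function $x\mapsto x/(\e^{xt_C}-1)$. The geometry of the catalog disappears, and what remains is
\begin{equation}\label{e:ttl}
t_C\ \ge\ \frac{C}{\hat H}\,\ln\frac1{1-\hat H}.
\end{equation}
The approximation treats the items as independent, which they are not. Section~\ref{s:time} proves a close analogue of \eqref{e:ttl} for RND-LRU itself.

\subsection{Notation and Assumptions}

\begin{assumption}
Requests for different items form independent Poisson processes, with rates $\lambda_n>0$ that sum to $1$.
\end{assumption}

\begin{assumption}\label{a:q}
The function $q$ takes values in $[0,1]$, is nonincreasing, and satisfies $q(0)=1$. Ties in the choice of $\hat n$ are broken by a fixed order, which may depend on $n$.
\end{assumption}

The list is a finite Markov chain. A \emph{steady state} is a closed communicating class that is reachable from the empty cache, together with its stationary law. We do not assume that it is unique. Its miss rate is $M$, and all rates of events are long-run averages. If $M>0$, the cache is full throughout the class.

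\emph{Topics} are disjoint sets $A_1,\dots,A_k\subset\mathcal I$, possibly empty. Their request rates are $p_1,\dots,p_k$, and their \emph{residual} is
\begin{equation}\label{e:residual}
\sum_{n\notin A_1\cup\dots\cup A_k}\lambda_n+\sum_{i=1}^k\sum_{n\in A_i}\lambda_n\max_{m\in A_i}\bigl(1-q(\dis(m,n))\bigr).
\end{equation}
For $\eps>0$, a \emph{$(k,\eps)$-instance} is a choice of $\mathcal I$, $\lambda$, $\dis$ and $q$ that admits $k$ topics with residual at most $\eps$. A static cache that holds any one item from each topic then misses at rate at most $\eps$. For exact LRU, the smallest residual is the optimal static miss rate with $k$ slots. For SIM-LRU in a metric space, it suffices that $k$ balls of radius $d/2$ carry a fraction $1-\eps$ of the demand.

We write $M^*(k,C,\eps)$ for the supremum of $M$ over all $(k,\eps)$-instances and their steady states at capacity $C$, and we set
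\[
L=\ln\frac1\eps,\qquad B=\frac{k}{CL}.
\]
The Lambert function $W$ is increasing and concave on $[0,\infty)$. It satisfies $W(y)\ge\frac12\ln y$ for $y\ge1$, and $W(y)\sim\ln y$ as $y\to\infty$.

\begin{remark}
For SIM-LRU, balls of radius $d$ would not give any guarantee, in line with~\cite{ckv}. Take a rare item within distance $d$ of many equally popular items that are pairwise more than $d$ apart. The rare item alone could serve every request, but it is never inserted once another item is cached.
\end{remark}

\section{Characteristic Time of RND-LRU}\label{s:time}

In this section we fix a steady state with $M>0$. The upper bounds on $M$ are trivial otherwise.

\subsection{Sweeps}

Let the list at time $0$ be $(s_1,\dots,s_C)$, with $s_1$ on top. An initial key is \emph{stale} until it is first refreshed or evicted. The stale keys occupy the bottom of the list, in their initial order.

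Let $\tau_j$ be the time of the first miss that finds none of $s_{j+1},\dots,s_C$ stale. Then $\tau_C\le\dots\le\tau_1$. We call the interval $(0,\tau_1]$ a \emph{sweep}. Every miss before $\tau_j$ evicts a stale key below $s_j$, which has three consequences:
\begin{enumerate}
\item[(S1)] A sweep contains at most $C$ misses, so its mean duration is finite.
\item[(S2)] The key $s_j$ is cached up to $\tau_j$. It is evicted while stale if and only if it is not refreshed before $\tau_j$.
\item[(S3)] A key inserted during a sweep is still cached when any later request of that sweep arrives.
\end{enumerate}

The traffic received by a key depends on the other keys, and these depend on past refreshes. However, the refreshes of $s_j$ have no influence on the set of keys before time $\tau_j$. The next lemma turns this observation into an exact formula.

\begin{lemma}[Hidden refreshes]\label{l:hidden}
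Let $Y$ be a finite-state process that is updated at each request by a deterministic function of its state and of the marked request. Let $\tau\le\infty$ be the time at which it enters a given absorbing state. For every other state $y$, let $R_1(y),\dots,R_Q(y)$ be disjoint sets of marked requests that leave $y$ unchanged, with rates $\mu_1(y),\dots,\mu_Q(y)$.
\begin{enumerate}
\item[(a)] Given a path of $Y$ with $\tau<\infty$, the numbers of requests that arrive at a time $t<\tau$ and lie in $R_i(Y(t-))$, for $i=1,\dots,Q$, are independent Poisson variables with means $\Lambda_i=\int_0^\tau\mu_i(Y(t))\,dt$.
\item[(b)] If $Y$ makes at most $\ell$ jumps, then $\Proba{\tau\le xt}\ge x^\ell\,\Proba{\tau\le t}$ for all $t>0$ and $0<x\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In state $y$, the requests that change $Y$ and the requests in $R_1(y),\dots,R_Q(y)$ form independent Poisson processes. The first process alone determines the holding time and the next state. Applying the strong Markov property at each jump gives (a).

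Given a sequence of states that ends in absorption, the at most $\ell$ holding times are independent exponential variables. Their joint density $f$ satisfies $f(xv)\ge f(v)$, so the change of variables $v\mapsto xv$ gives (b).
\end{proof}

\begin{proposition}[Sweep inequality]\label{p:sweep}
Fix the initial list and a set $O$ of $Q\ge1$ of its keys. Let $N$ be the number of hits in the sweep. The mean number of keys of $O$ that are evicted while stale is at least $Q\exp(-\E{N}/Q)$.
\end{proposition}

\begin{proof}
Let $\mu_j(S)$ be the rate of the marked requests that refresh $s_j$ when the set of keys is $S$. Let $Y(t)$ consist of $S(t)$ and of the set of stale keys below $s_j$, and let it be absorbed at $\tau_j$.

The outcome of a request depends only on $S(t)$, and a miss before $\tau_j$ evicts the stale key with the largest index. So $Y$ is a process as in Lemma~\ref{l:hidden}, and the refreshes of $s_j$ leave it unchanged. By (S2), the key $s_j$ is evicted while stale with probability
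\[
\E{\e^{-\Lambda_j}},\qquad\text{where }\Lambda_j=\int_0^{\tau_j}\mu_j(S(t))\,dt .
\]
A hit refreshes only one key. Hence $\sum_j\Lambda_j$ is at most the integral of the hit intensity over the sweep, and that integral has mean $\E{N}$. Jensen's inequality, applied to the expectation and to the sum over $O$, finishes the proof.
\end{proof}

We now cut time into consecutive sweeps. The states at which the sweeps start form a finite Markov chain. We fix one of its closed classes and let $T$ be the mean duration of a sweep under the stationary law of that class. We take $T$ as the \emph{characteristic time} of the cache; all bounds below hold for every choice of the class.

By the ergodic theorem, events that occur at rate $r$ occur $rT$ times per sweep on average. Proposition~\ref{p:sweep} with $Q=C$, averaged over the initial list by Jensen's inequality, gives $MT\ge C\e^{-HT/C}$. Rearranging yields the analogue of \eqref{e:ttl}.

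\begin{corollary}[Characteristic time]
In every steady state with $M>0$, we have $T\ge (C/H)\,W(H/M)$.
\end{corollary}

\subsection{Upper Bounds on the Miss Rate}

Consider a $(k,\eps)$-instance. A miss is \emph{primary} if the requested item belongs to a topic that has no key in the cache, and \emph{secondary} otherwise. A key keeps the label of the miss that inserted it. We add the labels to the state, which remains finite, and work in a closed class of the labeled chain.

Each topic has at most one primary key. By Assumption~\ref{a:q} and \eqref{e:residual}, secondary misses have intensity at most $\eps$ in every state. Therefore
\begin{equation}\label{e:secondary}
\text{secondary keys are inserted, and evicted, at rate at most }\eps .
\end{equation}

\begin{proposition}[Logarithmic bound]\label{p:log}
For a $(k,\eps)$-instance and $C>k$, we have $T\ge(C-k)W(1/\eps)$ and
\begin{equation}\label{e:log}
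M\ \le\ \eps+\sum_{i=1}^k\min\Bigl(p_i,\frac1T\Bigr)\ \le\ \eps+\frac{k}{(C-k)\,W(1/\eps)} .
\end{equation}
In particular, $M\le\eps+4B$ if $C\ge2k$ and $\eps<1$.
\end{proposition}

\begin{proof}
Every sweep starts with at least $Q=C-k$ secondary keys. Apply Proposition~\ref{p:sweep} to $Q$ of them and average over the initial state. With \eqref{e:secondary}, this gives $\eps T\ge Q\e^{-T/Q}$, that is, $T\ge Q\,W(1/\eps)$.

By (S3), a topic has at most one primary miss per sweep. The primary misses of topic $i$ thus have rate at most $\min(p_i,1/T)$.
\end{proof}

When $k$ is small, a second effect matters. A burst of about $k$ requests in a short time is enough to evict a secondary key, and such a burst is only polynomially rare in $M$.

\begin{proposition}[Root bound]\label{p:root}
Let $C\ge k$, $Q=C-k+1$ and $\Gamma=2k/(Q(k+\ln Q))$. For a $(k,\eps)$-instance,
\[
M\ \le\ 2\eps+\max\bigl(8^k\eps,\ 8\,\eps^{1/k}\,\Gamma^{1-1/k}\bigr).
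\]
\end{proposition}

\begin{proof}
See \ref{app:root}.
\end{proof}

\section{Worst-Case Miss Rate}\label{s:worst}

\subsection{Crowded Caches}\label{ss:crowd}

An item is \emph{isolated} if it can neither serve another item nor be served by one. An instance is \emph{crowded}, with parameters $(G,a,b)$, if its catalog consists of isolated items and of $G$ disjoint groups that have the following properties in every reachable state:
\begin{enumerate}
\item[(C1)] Each group has an item of rate $a$, its \emph{feeder}. Whenever an item of the group is cached, every request for the feeder refreshes it.
\item[(C2)] Each group has a set of \emph{entry requests}, of rate $b$. These are marked requests for its items that miss whenever no item of the group is cached.
\end{enumerate}
Restricting the marks allows us to lower $b$ at will. Let $J$ be the number of isolated keys and $\nu$ the total rate of the isolated items. Let $Z_\theta$ be the number of distinct isolated items requested in an interval of length $\theta$. As $Z_\theta$ is a sum of independent indicators,
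\begin{equation}\label{e:tail}
\Proba{Z_\theta\ge j}\le\frac{\E{Z_\theta}^j}{j!}\le\Bigl(\frac{\e\,\E{Z_\theta}}{j}\Bigr)^{j}.
\end{equation}

\begin{lemma}[Crowding]\label{l:crowd}
In every steady state of a crowded instance with $G>C$, for all $\theta>0$ and all integers $j\ge1$,
\[
(G-C)\,b\,\Proba{J>j}\ \le\ \e^{-a\theta}+(\nu+Gb)\,\Proba{Z_\theta\ge j}.
\]
\end{lemma}

\begin{proof}
At least $G-C$ groups have no key at any time. So $M>0$, the cache is full, and the left-hand side is at most the rate of entry requests that miss while $J>j$.

Such a request either evicts a group key or decreases $J$ from a value above $j$. In a steady state, the decreases from values above $j$ have the same rate as the increases from values at least $j$. Each increase is a request for an isolated item that evicts a group key. The left-hand side is therefore at most the rate at which entry requests and requests for isolated items evict a group key while $J\ge j$.

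Suppose that the evicted key was last used more than $\theta$ earlier. By (C1), its feeder was not requested during a time $\theta$ after that use. Keys are used at total rate $1$, so these evictions have rate at most $\e^{-a\theta}$.

Otherwise every key was used within the last $\theta$ time units, so $j$ distinct isolated items were requested in that period. These evictions have rate at most $(\nu+Gb)\Proba{Z_\theta\ge j}$.
\end{proof}

We build crowded instances from two kinds of blocks, both with $d=1$. Different blocks and isolated items are placed more than $1$ apart.

\textbf{Euclidean block, for SIM-LRU.} Take unit vectors $u_1,\dots,u_g$ whose pairwise inner products are below $1/4$. For $g\ge2$ they exist in dimension $\lceil64\ln g\rceil$, by Hoeffding's inequality for normalized random sign vectors. Group $i$ consists of the feeder $x_i=u_i/2$ and the \emph{satellite} $y_i=u_i$. For $i\ne j$,
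\[
|x_i-y_i|=\tfrac12,\qquad \tfrac12<|x_i-x_j|\le1,\qquad |y_i-x_j|>1,\qquad |y_i-y_j|>1 .
\]
The items $x_i$ and $y_i$ are never cached together, and whichever is cached is the key closest to $x_i$. This gives (C1). The requests for $y_i$ are entry requests. The feeders form one topic, so only the satellites contribute to the residual.

\textbf{Linear block, for linear refusal.} Take $g$ points of the real line with spacing $\eps/g$. Each point is a group and is its own feeder. The requests with mark above $1-\eps/g$ are entry requests, so any $b\le a\eps/g$ is allowed. Each block is one topic, and all the blocks together contribute at most $\eps$ to the residual.

\begin{proposition}[Lower bounds]\label{p:lower}
Let $k\ge4$, $C\ge2k$, $\eps\le\min(1/10,B)$ and $c_0=1/12800$.
\begin{enumerate}
\item[(a)] There is a $(k,\eps)$-instance of SIM-LRU, in a Euclidean space of dimension $O(\ln(C/k))$, in which every steady state has $M\ge c_0B(\eps/B)^{2/k}$.
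\item[(b)] There is a $(k,\eps)$-instance with linear refusal, on the real line, in which every steady state has $M\ge c_0B\eps^{8/k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See \ref{app:lower}.
\end{proof}

We also use a trivial instance, made of isolated items only: one of rate $1-\eps$, and $2C$ of rate $\eps/(2C)$ each. It has
\begin{equation}\label{e:trivial}
M\ge\eps/2 .
\end{equation}

\subsection{Matching Bounds}

\begin{theorem}[Worst-case miss rate]\label{t:main}
Let $k\ge1$, $C\ge2k$ and $\eps\le1/10$. If $B\le\eps$, then $\eps/2\le M^*(k,C,\eps)\le5\eps$. If $B\ge\eps$, then
\[
c_0\,B\Bigl(\frac\eps B\Bigr)^{3/k}\ \le\ M^*(k,C,\eps)\ \le\ 130\,B\Bigl(\frac\eps B\Bigr)^{1/(2k)} .
\]
In particular, $M^*=\Theta\bigl(\eps+k/(C\ln(1/\eps))\bigr)$, with absolute constants, whenever $k\ge\ln(B/\eps)$.
\end{theorem}

\begin{proof}
The case $B\le\eps$ follows from \eqref{e:trivial} and Proposition~\ref{p:log}. Suppose now that $R=B/\eps\ge1$. The lower bound follows from Proposition~\ref{p:lower}(a) if $k\ge4$, and from \eqref{e:trivial} if $k\le3$.

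If $R\le64^k$, Proposition~\ref{p:log} gives $M\le5B\le40BR^{-1/(2k)}$.

If $R>64^k$, we use Proposition~\ref{p:root}. Both $\eps$ and $8^k\eps$ are at most $\eps\sqrt R\le BR^{-1/(2k)}$. From $1/\eps=RCL/k$, $C/k\le Q$ and $\ln L\le L/2$, we get $L\le2(\ln R+\ln Q)$. Since $Q\ge C/2$,
\[
\Gamma\le\frac{4BL}{k+\ln Q}\le8B\Bigl(1+\frac{\ln R}k\Bigr)\le16BR^{1/(2k)} .
\]
Hence $8\eps^{1/k}\Gamma^{1-1/k}\le128\,R^{1/(2k)}\eps^{1/k}B^{1-1/k}=128BR^{-1/(2k)}$.
\end{proof}

\begin{corollary}[Required capacity]
Let $k\ge4$, $C\ge2k$ and $\eps\le1/10$. If $C\ge k/(\eps L)$, then $M^*\le5\eps$. Conversely, if $M^*\le K\eps$ for some $K\ge1$, then $C\ge(c_0/K)^2\,k/(\eps L)$.
\end{corollary}

\begin{proof}
The first condition says that $B\le\eps$. The converse is clear if $B\le\eps$. Otherwise Proposition~\ref{p:lower}(a) gives $M^*\ge c_0\eps\sqrt{B/\eps}$, so $B/\eps\le(K/c_0)^2$.
\end{proof}

The bounds can be sharpened in two limits.

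\begin{theorem}[Limiting regimes]\label{t:limits}\leavevmode
\begin{enumerate}
\item[(a)] Fix an integer $\gamma\ge2$. As $\eps\to0$,
\[
\frac{1-o(1)}{\e\,\gamma L}\le\liminf_{k\to\infty}M^*(k,\gamma k,\eps)\le\limsup_{k\to\infty}M^*(k,\gamma k,\eps)\le\frac{1+o(1)}{(\gamma-1)L}.
\]
\item[(b)] Fix $C\ge k\ge2$. As $\eps\to0$, we have $M^*(k,C,\eps)=\Theta(\eps^{1/k})$, with constants that depend on $k$ and $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{app:limits}.
\end{proof}

Part (b) shows that no fixed amount of extra memory improves the exponent. Its lower bound holds in one steady state of an instance that also has others. All our other lower bounds hold in every steady state.

\section{Comparison with Benchmarks}\label{s:bench}

\subsection{Optimal Static Allocation}

With linear refusal, the miss rate of a static allocation is its $k$-median cost for the metric $\min(1,\dis/d)$. In this case we can compare RND-LRU with the static optimum directly, without reference to topics.

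\begin{theorem}[Linear refusal]\label{t:linear}
Let $C\ge2k$ and $\eps\le1/10$. Under linear refusal, if some static allocation of at most $k$ items has miss rate at most $\eps$, then RND-LRU has $M\le3\eps+48B$. If $k\ge2\ln(1/\eps)$, some such instance on the real line has $M=\Omega(\eps+B)$, with an absolute constant.
\end{theorem}

\begin{proof}
The lower bound follows from Proposition~\ref{p:lower}(b) and \eqref{e:trivial}. The upper bound is proved in \ref{app:linear}.
\end{proof}

\subsection{FIFO and Low Dimension}

The classical phase argument~\cite{fw,st} does apply in two neighboring settings. We record this to show what causes the loss.

\begin{proposition}[Constant factors]\label{p:fifo}
Consider a $(k,\eps)$-instance.
\begin{enumerate}
\item[(a)] If hits do not move keys (FIFO) and $C\ge2k$, then $M\le2\eps$.
\item[(b)] For SIM-LRU in a Euclidean space of dimension $D$, if $C\ge(5^D+1)k$, then $M\le2\eps$.
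\end{enumerate}
\end{proposition}

\begin{proof}
(a) An inserted key is present when each of the next $C$ misses arrives. So at most $k$ of any $C+1$ consecutive misses are primary, and $M\le\eps+kM/(C+1)$.

(b) Remove from each topic the items that are farther than $d$ from some item of that topic. The residual does not increase, and the topics now have diameter at most $d$.

Just before the last miss of a sweep, at least $C-1$ keys are not stale. Together with the missed item, they give $C$ items that are pairwise more than $d$ apart and are all used in the sweep. Those used by the requests of a given topic lie in a ball of radius $2d$, so by a volume bound there are at most $5^D$ of them. Each sweep thus contains at least $C-5^Dk\ge k$ requests outside the topics. Hence $\eps T\ge k$, and \eqref{e:log} gives $M\le2\eps$.
\end{proof}

By (a), the ordering of LRU and FIFO known for exact caching~\cite{vdbg} can be reversed by an unbounded factor. By (b), the logarithmic dimension in Proposition~\ref{p:lower}(a) is of the smallest possible order. Low dimension does not protect RND-LRU, by Proposition~\ref{p:lower}(b).

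\subsection{LRU on Aggregated Topics}

Suppose that the catalog is partitioned into topics of diameter at most $d$. If the topics are far apart, SIM-LRU is exact LRU on the topics. For Zipf rates with exponent $\alpha>1$, its miss rate is then of order $C^{-(\alpha-1)}$~\cite{jelenkovic}. Without separation, the exponent changes.

\begin{theorem}[Zipf topics]\label{t:zipf}
Fix $\alpha>1$. Consider the catalogs that are partitioned into at least $3C$ topics of diameter at most $d$, with rates $p_i$ proportional to $i^{-\alpha}$. As $C\to\infty$, the worst-case miss rate of SIM-LRU over these catalogs is
\[
\Theta\bigl((C\ln C)^{-(\alpha-1)/\alpha}\bigr),
\]
while FIFO has miss rate $O(C^{-(\alpha-1)})$ on all of them. The constants depend only on $\alpha$.
\end{theorem}

\begin{proof}
See \ref{app:zipf}.
\end{proof}

\section{Conclusion}\label{s:conclusion}

The RND-TTL equations imply a bound on the characteristic time in which the geometry of the catalog plays no role. We proved an analogue for RND-LRU under IRM, and showed that it gives the right order for the worst-case miss rate when $C\ge2k$ and $k\ge\ln(B/\eps)$. To match $k\ge4$ topics within a constant factor, LRU eviction may need on the order of $1/(\eps\ln(1/\eps))$ times more memory than FIFO.

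Our lower bounds are constructions, and we have not measured how much crowding occurs in real traces. Two gaps remain in the analysis: the factor $\e\gamma/(\gamma-1)$ in Theorem~\ref{t:limits}(a), and the constant in the exponent of Theorem~\ref{t:main} between the two limiting regimes.

\appendix

\section{Proof of Proposition~\ref{p:root}}\label{app:root}

Call a miss \emph{regular} if it is primary and evicts a primary key. By \eqref{e:secondary}, regular misses have rate $\rho\ge M-2\eps$. We may assume $\rho>0$, which forces $k\ge2$.

Observe the labeled chain just after each miss, in its stationary regime. The mean time between misses is $1/M$. A miss is regular with probability $\rho/M$, and it evicts a secondary key with probability at most $\eps/M$.

From now on we condition on a regular miss at time $0$. Let $\sigma$ be the time of the $(k-1)$th miss after it. Let $F$ be the event that one of these $k-1$ misses evicts a secondary key. Then
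\begin{equation}\label{e:palm}
\E{\sigma}\le\frac{k-1}{\rho},\qquad \Proba{F}\le\frac{(k-1)\eps}{\rho}.
\end{equation}
Just before time $0$ some topic had no key, and a regular miss does not change the number $\ell$ of primary keys. So just after time $0$ we have $1\le\ell\le k-1$, the top key is primary, and at least $Q$ keys are secondary.

\textbf{An auxiliary process.} Let $Y=(S',U)$. Initially $S'$ is the set of keys, and $U$ is the set of the $\ell-1$ primary keys other than the top one. The process $Y$ receives the same marked requests as the cache, with hits and misses decided from $S'$:
\begin{itemize}
\item A hit on a key of $U$ removes that key from $U$. Other hits do nothing.
\item A miss with $U\ne\emptyset$ removes the key of $U$ that was lowest at time $0$ from both $U$ and $S'$. It adds the requested item to $S'$.
\item A miss with $U=\emptyset$ absorbs $Y$. We call its time $\tau$.
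\end{itemize}
The process $Y$ makes at most $\ell\le k-1$ jumps, and each of its misses is a jump.

Suppose that $F$ does not occur. Consider one of the first $k-1$ misses, and assume that just before it $S'$ is the true set of keys and $U\neq\emptyset$. The true cache evicts a stale key other than the initial top key. This key is not secondary, so it is the lowest key of $U$. By induction, $S'$ is the true set of keys until $\tau$, and $\tau\le\sigma$.

Moreover, every initial secondary key is then refreshed before $\tau$. Otherwise, as $U$ is empty, the bottom key at time $\tau$ would be a stale secondary key, and $F$ would occur.

\textbf{A lower bound on $\Proba F$.} Let $\theta=Q(k+\ln Q)=2k/\Gamma$. Condition on the initial state and on a path of $Y$ with $\tau\le\theta$. Apply Lemma~\ref{l:hidden}(a) to the hits, decided from $S'$, on $Q$ of the initial secondary keys. Since $\sum_i\Lambda_i\le\theta$, all of them are hit before $\tau$ with probability
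\[
\prod_{i=1}^Q(1-\e^{-\Lambda_i})\le\exp\Bigl(-\sum_{i=1}^Q\e^{-\Lambda_i}\Bigr)\le\exp\bigl(-Q\e^{-\theta/Q}\bigr)\le1-\frac{\e^{-k}}2 .
\]
If one of them is not hit, then $F$ occurs. Hence $\Proba F\ge\frac12\e^{-k}\Proba{\tau\le\theta}$.

Since $\tau\le\sigma$ outside $F$, Markov's inequality and \eqref{e:palm} give $\Proba{\tau\le2k/\rho}\ge\frac12-\Proba F$. Let $x=\min(1,\rho/\Gamma)$, so that $2kx/\rho\le\theta$. By Lemma~\ref{l:hidden}(b),
\[
\Proba F\ \ge\ \tfrac12\e^{-k}x^{k-1}\bigl(\tfrac12-\Proba F\bigr),
\]
and therefore $\Proba F\ge\e^{-k}x^{k-1}/8$. Comparing with \eqref{e:palm}, we obtain
\[
\rho\,x^{k-1}\le8(k-1)\e^k\eps\le8^k\eps .
\]
If $x=1$, this gives $\rho\le8^k\eps$. Otherwise it gives $\rho\le8\eps^{1/k}\Gamma^{1-1/k}$. \qed

\section{Proof of Proposition~\ref{p:lower}}\label{app:lower}

Take $h=\lfloor k/4\rfloor\ge k/8$ blocks with $g=\lceil2C/h\rceil$ groups each. The blocks are Euclidean for (a) and linear for (b). Then $G=gh$ lies in $[2C,3C]$ and $g\le24C/k$, which gives the dimension in (a). Since $B\ge\eps$ and $L>2$, we also have $g\le12/\eps$.

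Put $\beta=\eps$ for (a) and $\beta=\eps^4$ for (b), so that $\eps^4\le\beta\le B\le1$. Let
\[
x=(\beta/B)^{2/k},\qquad \nu=\frac{Bx}{800},\qquad b=\frac\beta G .
\]
Add $k-h$ isolated items with equal rates that sum to $\nu$, each forming a topic. In (a), give each satellite the rate $b$. Share the remaining demand equally among the feeders, so that $Ga\ge1/2$ and $a\ge1/(6C)$. In (b), the value of $b$ is allowed, because $Ga\eps/g\ge\eps^2/24\ge\beta$. In both cases we have a crowded $(k,\eps)$-instance.

Let $\theta=36CL$ and $j=\lceil k/2\rceil\ge2$. Then $\e^{-a\theta}\le\eps^6$ and $\e\nu\theta/j\le72\,\e\,x/800\le x/4$. Since $\E{Z_\theta}\le\nu\theta$, inequality \eqref{e:tail} gives
\[
\Proba{Z_\theta\ge j}\le(x/4)^j\le\frac{\beta}{16B}.
\]
We have $(G-C)b\ge\beta/2$ and $\nu+Gb\le2B$. Lemma~\ref{l:crowd} therefore yields
\[
\Proba{J>j}\le\frac{2\eps^6}\beta+\frac14<\frac12 .
\]
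When $J\le j$, at least $k-h-j\ge k/4-1/2\ge k/8$ isolated items are not cached, and each has rate at least $\nu/k$. So $M\ge\nu/16=c_0Bx$. This proves (a). It also proves (b), where $x\ge\eps^{8/k}$. \qed

\section{Proof of Theorem~\ref{t:limits}}\label{app:limits}

The upper bounds follow from Propositions~\ref{p:log} and~\ref{p:root}. Both lower bounds use SIM-LRU with one Euclidean block.

\textbf{Part (a).} Fix $0<\eta<1/\e$ and let $C=\gamma k$. Take $G=\lceil(1+\eta)C\rceil$ groups, with satellites of rate $b=\eps/G$. Add $k-1$ isolated items of rate $1/\theta$, where $\theta=(1+\eta)L/a$ and $a$ is fixed by the normalization
\[
Ga+\frac{(k-1)a}{(1+\eta)L}=1-\eps .
\]
This is a $(k,\eps)$-instance, and $Ga\ge(1-\eps)/(1+1/L)$.

Let $j=\lceil(1-1/\e+\eta)(k-1)\rceil$. The variable $Z_\theta$ is binomial with parameters $k-1$ and $1-1/\e$, so $\Proba{Z_\theta\ge j}\to0$ as $k\to\infty$. We also have $(G-C)b\ge\eta\eps/2$ and $\e^{-a\theta}=\eps^{1+\eta}$. By Lemma~\ref{l:crowd}, $\limsup_k\Proba{J>j}\le2\eps^\eta/\eta$.

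Since $M\ge(k-1-j)\Proba{J\le j}/\theta$, we obtain
\[
\liminf_{k\to\infty}M\ \ge\ \frac{(1/\e-\eta)(1-o(1))}{(1+\eta)^2\,\gamma L}\qquad\text{as }\eps\to0 .
\]
As $\eta$ can be arbitrarily small, the claim follows.

\textbf{Part (b).} Take $Q=C-k+1$ groups. Add a point $z$ of norm $1/2$ orthogonal to all the $u_i$. Its distance is $1/\sqrt2$ to every feeder and $\sqrt5/2$ to every satellite, so we can put it in the topic of the feeders. Add $k-1$ isolated items, each forming a topic.

Give each satellite the rate $\eps/Q$. Give $z$ and each isolated item the rate
\[
r=\frac1{4Qk}\Bigl(\frac\eps{2Q}\Bigr)^{1/k}.
\]
For small $\eps$ we have $\eps\le kr\le1/4$. The feeders share the remaining demand equally, so $a\ge1/(2Q)$.

Let $V$ consist of the satellites, $z$ and the isolated items. These $C+1$ items are pairwise more than $1$ apart. If $C$ of them are cached, a request for $x_i$ refreshes $y_i$ when $y_i$ is present, and refreshes $z$ otherwise. The lists made of $C$ items of $V$ thus form a closed set of states, reachable from the empty cache. Take a steady state in this set, and let $\pi$ be the probability that the missing item of $V$ is a satellite. Satellites are inserted, and hence evicted, at rate $\pi\eps/Q$.

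Consider the period that starts just after the last use of a satellite $y_i$ and ends with its eviction. All the other items of $V$ are used in this period, and $x_i$ is not requested. In particular, the $k-1$ isolated items are requested. Moreover, either $z$ is requested, or it is refreshed while some other satellite is missing, and that satellite is requested later in the period. In both cases, at least $k$ requests for $V$ precede the next request for $x_i$.

Keys are used at total rate $1$, so
\[
\frac{\pi\eps}Q\le\Bigl(\frac{kr+\eps}{kr+\eps+a}\Bigr)^k\le(4Qkr)^k=\frac\eps{2Q}.
\]
Hence $\pi\le1/2$ and $M\ge r/2$. \qed

\section{Proof of Theorem~\ref{t:linear}}\label{app:linear}

Assume $M>0$ and let $\varphi=\min(1,\dis/d)$. A request for $n$ misses with probability $\varphi(n,S)=\min_{m\in S}\varphi(n,m)$. Let $c_1,c_2,\dots$ be the items of the static allocation, and partition the catalog into cells $V_i$ according to the closest $c_i$. Let $v_i$ be the request rate of $V_i$ and $w_i=\sum_{n\in V_i}\lambda_n\varphi(n,c_i)$, so that $\sum_iw_i\le\eps$.

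\textbf{Duration of a sweep.} Take the topics $A_i=\{n\in V_i:\varphi(n,c_i)\le\sqrt\eps\}$. By Markov's inequality, the items outside them have total rate at most $\sqrt\eps$. Their $\varphi$-diameter is at most $2\sqrt\eps$, so the residual is at most $3\sqrt\eps$. Proposition~\ref{p:log} and the concavity of $W$ give
\[
T\ge\frac C2\,W\Bigl(\frac1{3\sqrt\eps}\Bigr)\ge\frac C6\,W\Bigl(\frac1{\sqrt\eps}\Bigr)\ge\frac{CL}{24}.
\]

\textbf{Misses in a sweep.} This step adapts Meyerson's analysis of online facility location~\cite{meyerson}. Let $r_i=2w_i/v_i$ and $K_i=\{n\in V_i:\varphi(n,c_i)\le r_i\}$. The set $K_i$ has rate at least $v_i/2$. Write $\delta_i=\varphi(c_i,S)$. Call a miss \emph{central} for $i$ if the requested item is in $K_i$ and $\delta_i>r_i$.

By the triangle inequality, the misses in $V_i$ have intensity at most $v_i\delta_i+w_i$, and the central ones have intensity at least $\frac12v_i\max(0,\delta_i-r_i)$. The first intensity is therefore at most $3w_i$ plus twice the second.

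By (S3), after a central miss for $i$, every later request of the sweep finds $\delta_i\le r_i$. So a sweep contains at most $k$ central misses, and
\[
M\le3\eps+\frac{2k}T\le3\eps+48B .
\]
This is the claimed bound. \qed

\section{Proof of Theorem~\ref{t:zipf}}\label{app:zipf}

We have $i^{-\alpha}/\zeta(\alpha)\le p_i\le i^{-\alpha}$. Hence there is a constant $K$, depending only on $\alpha$, such that
\begin{equation}\label{e:zipfsum}
\sum_i\min(1,p_it)\le Kt^{1/\alpha}\qquad\text{for all }t\ge1 .
\end{equation}

\textbf{Upper bounds.} The first $k=\lfloor C/2\rfloor$ topics have residual $\eps=\Theta(C^{1-\alpha})$. Proposition~\ref{p:fifo}(a) gives the claim on FIFO. For SIM-LRU, Proposition~\ref{p:log} gives $T=\Omega(C\ln C)$. Then \eqref{e:log} and \eqref{e:zipfsum} give
\[
M\le\eps+KT^{1/\alpha-1}=O\bigl((C\ln C)^{1/\alpha-1}\bigr).
\]

\textbf{Lower bound.} Take one Euclidean block with $G=2C$ groups. Its feeders form topic $1$, so $a=p_1/(2C)$. Its satellites are the topics $C+1,\dots,3C$, so we may take $b=p_{3C}$. Every other topic is an isolated item.

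Let $\theta=(\alpha+1)(\ln C)/a=\Theta(C\ln C)$ and $j=\lceil\e^2K\theta^{1/\alpha}\rceil$. By \eqref{e:tail} and \eqref{e:zipfsum}, $\Proba{Z_\theta\ge j}\le\e^{-j}$. Lemma~\ref{l:crowd} gives
\[
\Proba{J>j}\le\frac{C^{-\alpha-1}+\e^{-j}}{C\,p_{3C}}\longrightarrow0 .
\]
Since $j=o(C)$, the topics $2,\dots,2j+1$ are isolated items for large $C$. When $J\le j$, at least $j$ of them are not cached. For large $C$ we conclude that
\[
M\ge\tfrac12\,j\,p_{2j+1}=\Omega(j^{1-\alpha})=\Omega\bigl((C\ln C)^{1/\alpha-1}\bigr),
\]
which matches the upper bound. \qed

\end{document}
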